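# A short proof of the Artstein-Avidan–Milman characterization of the Legendre transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artstein-Avidan and Milman proved that every order-reversing involution of the lower semi-continuous convex functions on $\mathbb R^n$ agrees with the Legendre transform up to linear terms. We give a short proof, valid for all $n\ge1$, which replaces the fundamental theorem of affine geometry by a comparison of two values of a monotone function of one variable.

## 1. Introduction

An order-reversing involution carries a symmetry: the dual of $\phi$ lies below $\psi$ exactly when the dual of $\psi$ lies below $\phi$. In this note we show that, for convex functions on $\mathbb R^n$, this symmetry leads directly to the formula for the Legendre transform.

Fix $n\ge 1$. Let $\mathrm{Cvx}(\mathbb R^n)$ consist of the lower semi-continuous convex functions $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, including the constant $+\infty$, together with the constant $-\infty$. The order is pointwise, and the Legendre transform is

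$$(\mathcal L\phi)(x)=\sup_y\big(\langle x,y\rangle-\phi(y)\big).$$

We prove the main theorem of [AM].

**Theorem 1** (Artstein-Avidan and Milman). *Let $T:\mathrm{Cvx}(\mathbb R^n)\to\mathrm{Cvx}(\mathbb R^n)$ satisfy, for all $\phi$ and $\psi$,*

1. *$TT\phi=\phi$,*
2. *$\phi\le\psi$ implies $T\phi\ge T\psi$.*

*Then there are $C_0\in\mathbb R$, $v_0\in\mathbb R^n$ and a symmetric $B\in \mathrm{GL}_n$ such that, for all $\phi$ and $x$,*

$$(T\phi)(x)=(\mathcal L\phi)(Bx+v_0)+\langle x,v_0\rangle+C_0 .$$

The proof begins as in [AM]: a function which is finite only at the point $x$ is sent to an affine function, with some slope $a(x)$. The main difficulty is to show that $a$ is affine. In [AM], and in the later treatments [IRS] and [CL], this is done by proving that an induced map preserves segments and then applying the fundamental theorem of affine geometry. Here we normalize so that $a(0)=0$ and prove directly that

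$$\langle a(x),y\rangle=\langle a(y),x\rangle ,$$

which gives linearity and symmetry at once.

The only result quoted in the proof is the following textbook statement [Ro, Theorem 12.1].

**Fact.** *Every function in $\mathrm{Cvx}(\mathbb R^n)$ other than the constants $\pm\infty$ is the supremum of the affine functions below it.*

Sections 2 and 3 contain two known observations, with their proofs, and Theorem 1 is proved in Section 4. Section 5 adapts the argument to order-reversing bijections whose inverses also reverse order. Section 6 compares it with earlier work.

## 2. First observation: Delta-type functions become affine

For $x\in\mathbb R^n$ and $t\in\mathbb R$, let $D_{x,t}\in\mathrm{Cvx}(\mathbb R^n)$ equal $t$ at $x$ and $+\infty$ elsewhere. The *slope* of an affine function $\langle u,\cdot\rangle+c$, where $c\in\mathbb R$, is the vector $u$. Two affine functions are comparable if and only if they have the same slope.

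Call a bijection $T$ of $\mathrm{Cvx}(\mathbb R^n)$ an *order-reversing isomorphism* if $\phi\le\psi$ is equivalent to $T\phi\ge T\psi$. The transform in Theorem 1 is one, with $T^{-1}=T$. The next lemma and the idea of its proof come from [AM, Section 4].

**Lemma 2.** *Let $T$ be an order-reversing isomorphism. Then each $TD_{x,t}$ is affine. Its slope depends only on $x$, and distinct points $x$ give distinct slopes.*

*Proof.* Since $T$ exchanges the largest and smallest elements $\pm\infty$, the function $f=TD_{x,t}$ is neither of them. Any two functions above $D_{x,t}$ are comparable, since they can differ only at $x$. Hence any two members of $\mathrm{Cvx}(\mathbb R^n)$ below $f$ are comparable. In particular, all affine functions below $f$ have the same slope, and by the Fact $f$ is affine.

Finally, $TD_{x,t}$ and $TD_{y,s}$ have the same slope exactly when $D_{x,t}$ and $D_{y,s}$ are comparable, that is, when $x=y$. $\square$

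## 3. Second observation: Values can be read from the order

The next lemma is the basic property of a Galois connection [Or], applied to delta-type functions.

**Lemma 3.** *Let $T$ be an order-reversing isomorphism. For all $\phi\in\mathrm{Cvx}(\mathbb R^n)$, $x,y\in\mathbb R^n$ and $s,t\in\mathbb R$,*

$$T^{-1}D_{x,t}\le\phi\iff (T\phi)(x)\le t, \tag{1}$$

$$(T^{-1}D_{x,t})(y)\le s\iff (TD_{y,s})(x)\le t. \tag{2}$$

*Proof.* Both sides of (1) are equivalent to $T\phi\le D_{x,t}$. Taking $\phi=D_{y,s}$ gives (2). $\square$

We will turn such equivalences into equalities by noting that two elements of $[-\infty,+\infty]$ with the same real upper bounds are equal.

## 4. Symmetry of the slopes, and a proof of Theorem 1

Let $T$ be as in Theorem 1.

**Step One: normalization.** Let $v_0$ be the common slope of the functions $TD_{0,t}$, and put $\ell=\langle v_0,\cdot\rangle$. Then

$$T_0\phi=T(\phi+\ell)-\ell$$

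is again an order-reversing involution. Since $D_{0,t}+\ell=D_{0,t}$, the function $T_0D_{0,t}$ is a real constant, which we denote by $g(t)$. The function $g$ is non-increasing because $T_0$ reverses order. From now on we apply the two lemmas to $T_0=T_0^{-1}$, and write $a(x)$ for the slope of $T_0D_{x,t}$.

**Step Two: the constant terms.** With $y=0$, relation (2) reads

$$(T_0D_{x,t})(0)\le s\iff g(s)\le t .$$

The right side does not involve $x$, so $(T_0D_{x,t})(0)=(T_0D_{0,t})(0)=g(t)$. Thus

$$T_0D_{x,t}=\langle a(x),\cdot\rangle+g(t), \tag{3}$$

and (2) becomes

$$\langle a(x),y\rangle+g(t)\le s\iff\langle a(y),x\rangle+g(s)\le t. \tag{4}$$

**Step Three: symmetry.** Fix $x,y$, and put $\alpha=\langle a(x),y\rangle$, $\beta=\langle a(y),x\rangle$ and $C_0=g(0)$. For every $t\in\mathbb R$,

$$g(-\alpha)\le t\iff g(t)\le-\alpha\iff \beta+C_0\le t .$$

The first equivalence is (4) with both points at the origin and $s=-\alpha$. The second is (4) at the points $x,y$ with $s=0$. This, and the same argument with $x$ and $y$ exchanged, gives

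$$g(-\alpha)=C_0+\beta,\qquad g(-\beta)=C_0+\alpha. \tag{5}$$

If $\alpha<\beta$, then $g(-\alpha)\le g(-\beta)$ by monotonicity, and (5) gives $\beta\le\alpha$, a contradiction. The case $\beta<\alpha$ is excluded in the same way. Hence

$$\langle a(x),y\rangle=\langle a(y),x\rangle\qquad\text{for all }x,y .$$

For each $y$ the right side is linear in $x$. So $a(x)=Bx$ for a linear map $B$, and the identity says that $B$ is symmetric. By Lemma 2 it is injective, hence invertible. In particular $\alpha=\langle Bx,y\rangle$ takes every real value, and (5) gives $g(t)=C_0-t$ for all $t$.

**Step Four: the formula.** By (1) and (3), for every $\phi\in\mathrm{Cvx}(\mathbb R^n)$, including the constants $\pm\infty$,

$$
\begin{aligned}
(T_0\phi)(x)\le t&\iff \langle Bx,y\rangle+C_0-t\le\phi(y)\ \text{ for all }y\\
&\iff(\mathcal L\phi)(Bx)+C_0\le t .
\end{aligned}
$$

Thus $(T_0\phi)(x)=(\mathcal L\phi)(Bx)+C_0$. Since $T\phi=T_0(\phi-\ell)+\ell$ and $\mathcal L(\phi-\ell)(z)=(\mathcal L\phi)(z+v_0)$, we obtain

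$$(T\phi)(x)=(\mathcal L\phi)(Bx+v_0)+\langle x,v_0\rangle+C_0 .$$

Theorem 1 is proved. $\square$

## 5. A variant and a remark

Artstein-Avidan and Milman also determined the order-reversing isomorphisms which need not be involutions [AM, Lemma 3 and Theorem 7]. The same method gives their result, provided that in Step Three we use the linearity of a monotone additive function on $\mathbb R$.

**Theorem 4** (Artstein-Avidan and Milman). *Let $T$ be an order-reversing isomorphism of $\mathrm{Cvx}(\mathbb R^n)$. Then there are $C_0\in\mathbb R$, $C_1>0$, $v_0,v_1\in\mathbb R^n$ and $B\in\mathrm{GL}_n$ such that, for all $\phi$ and $x$,*

$$(T\phi)(x)=C_1(\mathcal L\phi)(Bx+v_0)+\langle x,v_1\rangle+C_0 .$$

*Proof.* Lemma 2 applies to both $T$ and $T^{-1}$. Let $v_0$ and $v_1$ be the slopes of $T^{-1}D_{0,0}$ and $TD_{0,0}$, respectively, and put $\ell_i=\langle v_i,\cdot\rangle$. The order-reversing isomorphism $T_0\phi=T(\phi+\ell_0)-\ell_1$ has inverse $\psi\mapsto T^{-1}(\psi+\ell_1)-\ell_0$. Hence $T_0^{-1}D_{0,t}$ and $T_0D_{0,s}$ are real constants, say $g(t)$ and $k(s)$, and $g$ is strictly decreasing.

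As in Step Two, relation (2) with $y=0$, and then with $x=0$, gives

$$T_0^{-1}D_{x,t}=\langle a(x),\cdot\rangle+g(t),\qquad T_0D_{y,s}=\langle b(y),\cdot\rangle+k(s),$$

where $a$ and $b$ are injective by Lemma 2. Put $\alpha=\langle a(x),y\rangle$ and $\beta=\langle b(y),x\rangle$. Using (2) first with both points at the origin and then at $x,y$, we get

$$g(t-\beta)\le s\iff k(s)\le t-\beta\iff \alpha+g(t)\le s .$$

Therefore $g(t-\beta)-g(t)=\alpha$ for all $t$.

Since $b$ is not identically zero, $\beta$ takes every real value. So for every real $\beta$ the difference $\gamma(\beta)=g(t-\beta)-g(t)$ is independent of $t$, which makes $\gamma$ additive. It is also strictly increasing. Thus $\gamma(\beta)=c\beta$ with $c=\gamma(1)>0$, for rational $\beta$ by additivity and then for all $\beta$ by monotonicity. Consequently

$$g(t)=g(0)-ct,\qquad \langle a(x),y\rangle=c\,\langle b(y),x\rangle .$$

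The second identity shows that the injective map $a$ is linear, say $a=B\in\mathrm{GL}_n$. As in Step Four, (1) gives

$$(T_0\phi)(x)\le t\iff(\mathcal L\phi)(Bx)+g(0)\le ct .$$

Since $T\phi=T_0(\phi-\ell_0)+\ell_1$, the theorem follows with $C_1=1/c$ and $C_0=g(0)/c$. $\square$

**Remark 5.** The proof of Theorem 1 also works on a real Hausdorff locally convex space $X\neq\{0\}$. The Fact holds there with continuous affine functions [ET, Chapter I, Proposition 3.1], so slopes lie in the dual $X^*$, on which $\mathcal L\phi$ is now defined. The argument gives the same formula, with $v_0\in X^*$ and an injective linear map $B:X\to X^*$ satisfying $\langle Bx,y\rangle=\langle By,x\rangle$.

Finite dimension was used only to see that $B$ is onto, and this can instead be read from the formula. Indeed, for $u\in X^*$, the value $(T_0u)(x)=(\mathcal Lu)(Bx)+C_0$ is $+\infty$ unless $Bx=u$, while $T_0u$ is not the constant $+\infty$. For Banach spaces, order-reversing isomorphisms were classified by Cheng and Luo [CL].

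## 6. Discussion and related work

Beyond the content of Lemma 2, the original proof in [AM] has four parts:

- It shows that $T$ exchanges suprema with regularized infima.
- It deduces that the induced map of $\mathbb R^{n+1}$ sends segments to segments.
- It proves and applies a form of the fundamental theorem of affine geometry.
- It computes $TT\phi$ from the resulting formula, to obtain the symmetry of $B$ and the restrictions on the other parameters.

The proof in Section 4 needs none of these. It also uses no continuity argument and no rational approximation. The saving comes from using the involution property at the start, in the form (4), so that linearity follows from symmetry.

The later proofs that we know keep the geometric step. Iusem, Reem and Svaiter [IRS] study order-preserving isomorphisms on Banach spaces. They show by a quasiconvexity argument that the map on slopes preserves segments, apply the fundamental theorem, and then treat the constant terms separately. For dimension one they refer to [AM]. Cheng and Luo apply the fundamental theorem to the space of affine functions [CL, Theorem 6.1]. For functions on a convex subset of $\mathbb R^n$, which we do not consider, Artstein-Avidan, Florentin and Milman [AFM] use a local version of it.

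Relations such as (2) are well known. Akian, Gaubert and Kolokoltsov represent Galois connections between lattices of functions by kernels related in this way [AGK, Theorem 2.1]. Artstein-Avidan, Sadovsky and Wyczesany show that every order-reversing quasi involution on the subsets of a set comes from a symmetric relation, and they record the relation $\langle x,y\rangle\le s+t$ belonging to $\mathcal L$ [ASW, Theorem 1.3 and Example 2]. The comparison after (5) is the familiar argument that an increasing involution of the line is the identity. The contribution of this note is Steps Two and Three, where the symmetric relation and monotonicity are shown to force the linear structure. We have not seen this argument elsewhere.
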